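\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Critical Mixing Rate for Bootstrapping the Distance Covariance of Two Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly two independent stationary time series may mix if the distribution of their empirical distance covariance is to be estimated from the data. Suppose that the $p$-th moments are finite, $1<p\le\infty$, that $\beta(k)=\mathcal{O}(k^{-r})$, and that errors are measured in the L\'evy distance on a logarithmic scale. If $(1+r)^2<2+1/(p-1)$, no estimator is consistent for all such pairs. If $(1+r)^2>2+1/(p-1)$, the independent block bootstrap of Betken, Dehling and Kroll with block length $\lfloor n^{3/5}\rfloor$ is consistent for all of them, although the test statistic need not even be tight. For bounded data the critical exponent is thus $r=\sqrt2-1$, and for $\sqrt2-1<r<1/2$ the critical block length is $n^{1-r+o(1)}$.
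\end{abstract}

\section{Introduction}
Let $(X_k)_{k\in\mathbb{Z}}$ and $(Y_k)_{k\in\mathbb{Z}}$ be strictly stationary processes with values in $\mathbb{R}^{\ell_1}$ and $\mathbb{R}^{\ell_2}$, observed at the times $1,\ldots,n$. The hypothesis $H_0$ that the two processes are independent can be tested with the statistic
\[
  D_n:=n\,\mathrm{dcov}(\theta_n),
\]
where $\theta_n$ is the empirical measure of the pairs $(X_k,Y_k)$ and $\mathrm{dcov}$ is the distance covariance of \citet{srb}. The null distribution of $D_n$ depends on the unknown laws of both processes and has to be estimated. \citet{bdk} cut each sample into blocks of length $d$ and resample the two collections of blocks separately. They prove that this \emph{independent block bootstrap} is consistent if the data have moments of an order $p>4$, satisfy a condition on their densities, and are absolutely regular with $\beta(k)=\mathcal{O}(k^{-r})$ for some $r>18$. Their block length grows more slowly than $\sqrt{\log n}$. We ask how small $r$ may be before this method, or any other, breaks down.

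The results for general mixing processes that are known to us rest on a central limit theorem. \citet{davis} and \citet{kroll} show that $D_n$ converges to a Gaussian quadratic form, and \citet{csg} justify a wild bootstrap for the closely related Hilbert--Schmidt independence criterion. \citet{diz} treat general kernels and near epoch dependent data. In our setting, their limit theorem and their wild bootstrap require $\sum_k\beta(k)^{1-1/p}<\infty$, which corresponds to $r>p/(p-1)$. \citet{ghoshal} avoid resampling by means of a functional central limit theorem, which they verify under the analogous strong mixing condition. \citet{bd} allow long-range dependence, for subordinated Gaussian processes and with subsampling in place of the bootstrap.

One might expect the central limit theorem to mark the boundary. For the mean of i.i.d.\ data, the bootstrap with full resample size fails outside the domain of attraction of the normal law \citep{athreya,gz}. Under long-range dependence, the block bootstrap fails to reproduce non-Gaussian limits \citep{lahiri}.

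For the independent block bootstrap, this expectation turns out to be wrong. Define
\begin{equation}\label{eq:thresholds}
  r_0(p):=\sqrt{2+\frac1{p-1}}-1,\qquad r_1(p):=\frac12+\frac1{2(p-1)},
\end{equation}
so that $r_0(p)<r_1(p)<p/(p-1)$. The Gaussian limit theory ends at $r_1(p)$. Below this value, $D_n$ need not be tight, and with logarithmic block lengths the test can reject a true hypothesis with probability tending to one along a subsequence. With blocks of length $n^{3/5}$, however, the bootstrap remains consistent for all $r>r_0(p)$, in a metric that does not presuppose a limit law. For $r<r_0(p)$, no estimator of the null distribution is consistent for all pairs. In particular, the independent block bootstrap tolerates mixing as slow as any method can.

Section \ref{sec:stat} describes the statistic, the bootstrap and the metric. The results are stated in Section \ref{sec:main}, and Section \ref{sec:outline} explains the ideas behind them. Complete proofs follow in Appendix \ref{app}.

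\section{Test Statistic and Notion of Consistency}\label{sec:stat}
We use the Hilbert space representation of \citet{lyons}. There are maps $\phi_i$ from $\mathbb{R}^{\ell_i}$ into real separable Hilbert spaces with $\phi_i(0)=0$ and $\|\phi_i(x)-\phi_i(x')\|^2=2\|x-x'\|_2$. On $[0,\infty)$ one can take $\phi(x)=\sqrt2\,\mathbf{1}_{[0,x]}\in L_2(0,\infty)$. Put
\[
  U_t:=\phi_1(X_t)-\E\phi_1(X_1),\qquad V_t:=\phi_2(Y_t)-\E\phi_2(Y_1),\qquad Z_t:=U_t\otimes V_t .
\]
With bars denoting sample means, it holds that
\begin{equation}\label{eq:rep}
  D_n=\big\|S_n-\sqrt n\,\bar U\otimes\bar V\big\|^2,\qquad S_n:=n^{-1/2}\sum_{t=1}^nZ_t .
\end{equation}
If the data have $p$-th moments and $H_0$ holds, then $U_t$, $V_t$ and $Z_t$ have moments of order $2p$.

Given $d=d(n)\le n$, let $N:=\lfloor n/d\rfloor$ and $\mathbf{X}_j:=(X_{(j-1)d+1},\ldots,X_{jd})$, and define $\mathbf{Y}_j$ likewise. The independent block bootstrap concatenates $N$ uniform draws from $\mathbf{X}_1,\ldots,\mathbf{X}_N$ and, separately, $N$ uniform draws from $\mathbf{Y}_1,\ldots,\mathbf{Y}_N$. All $2N$ draws are independent. We write $D_n^*$, $S_n^*$, $\bar U^*$ and $\bar V^*$ for the quantities in Eq.~\eqref{eq:rep} computed from the resulting sample of size $Nd$, and $\E^*$ for the expectation given the data. The law of $D_n$ is denoted by $\xi_n$ and the conditional law of $D_n^*$ by $\xi_n^*$.

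Since $\xi_n$ need not converge, we compare $\xi_n^*$ with $\xi_n$ itself. For laws $\xi,\xi'$ on $[0,\infty)$, let $F,F'$ be the distribution functions of their images under $x\mapsto\log(1+x)$, and put
\[
  \rho(\xi,\xi'):=\inf\{\varepsilon>0 \mid F(t-\varepsilon)-\varepsilon\le F'(t)\le F(t+\varepsilon)+\varepsilon\text{ for all }t\}.
\]
An \emph{estimator} is a sequence of laws $\hat\xi_n$ that depend measurably on the first $n$ pairs of observations. It is \emph{consistent} if $\rho(\hat\xi_n,\xi_n)\to0$ in probability. If $\xi_n$ converges weakly, this means that $\hat\xi_n$ converges weakly in probability to the same limit. Convergence in the Kolmogorov or Wasserstein distance implies convergence in $\rho$, so our negative results apply to those distances as well.

\begin{remark}
Consistency controls the level of the test up to an arbitrarily small change of the critical value. Let $c_\alpha^*$ be the upper $\alpha$-quantile of $\xi_n^*$. If $\rho(\xi_n^*,\xi_n)<\delta$, then $\log(1+c_\alpha^*)+\delta$ is at least the $(1-\alpha-\delta)$-quantile of $\log(1+D_n)$. A consistent bootstrap therefore satisfies $\limsup_n\P(D_n>(1+\varepsilon)c_\alpha^*+\varepsilon)\le\alpha$ for every $\varepsilon>0$.
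\end{remark}

\section{Main Theoretical Results}\label{sec:main}
\subsection{Summary}
Theorem \ref{thm:main} identifies $r_0(p)$ as the critical rate among all estimators. The remaining results concern the block length. Theorem \ref{thm:long} shows that long blocks work above $r_0(p)$, Theorem \ref{thm:clt} that all growing block lengths $d=o(n)$ work above $r_1(p)$, and Theorem \ref{thm:short} that short blocks fail below $r_1(p)$. For bounded data the exponents match; see Corollary \ref{cor:bounded}.

\subsection{Technical Preliminaries}\label{sec:prelim}
The coefficient $\beta(k)$ of a stationary process $(W_t)$ is half the total variation norm of the difference between the joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge k}$ and the product of their laws. The coefficient of a countable family of independent processes is at most the sum of the individual coefficients \citep[Theorem 6.2]{bradley}.

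For $1<p\le\infty$ and $r>0$, let $\cP(p,r)$ be the class of all pairs of independent, strictly stationary processes with $X_1,Y_1\in L_p$ whose joint process satisfies $\beta(k)=\mathcal{O}(k^{-r})$. We set $1/\infty:=0$, write $\mu$ and $\nu$ for the laws of $X_1$ and $Y_1$, and denote the Wasserstein distances by $d_1$ and $d_2$. We use three published results.

\emph{Maximal coupling} (\citealp{goldstein}; \citealp{berbee}; see \citealp[Chapter 5]{rio}). If $(W_t)$ takes values in a Polish space, then on an extension of the probability space there is a copy $(W_t')_{t\ge1}$ of $(W_t)_{t\ge1}$, independent of $(W_t)_{t\le0}$, such that $\P(W_t'\ne W_t\text{ for some }t\ge k)\le\beta(k)$ for all $k\ge1$ simultaneously.

\emph{The Kolmogorov--Rogozin inequality} \citep{rogozin}. Suppose that a sum of independent real random variables has $J$ terms, none of which falls into any closed interval of length $l$ with probability above $1-\delta$. Then the sum falls into any such interval with probability at most $C(J\delta)^{-1/2}$, where $C$ is universal.

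\emph{The central limit theorem of} \citet{dr}. Let $(W_t)$ be real, centred, square-integrable, stationary and ergodic, with natural filtration $(\mathcal{F}_t)$. If $\sum_{k\ge1}\E|W_0\E[W_k\mid\mathcal{F}_0]|<\infty$, then $n^{-1/2}\sum_{t\le n}W_t$ converges in law to a centred normal variable with variance $\sum_{k\in\mathbb{Z}}\E W_0W_k$.

\subsection{Results on the Mixing Rate}
\begin{theorem}\label{thm:main}
Let $1<p\le\infty$.
\begin{enumerate}[(i)]
\item If $r<r_0(p)$, then for every estimator $\hat\xi_n$ there is a pair of real-valued processes in $\cP(p,r)$ with
\[
  \limsup_{n\to\infty}\P\big(\rho(\hat\xi_n,\xi_n)\ge1/7\big)\ge1/4 .
\]
\item If $r>r_0(p)$, then the independent block bootstrap with $d=\lfloor n^{3/5}\rfloor$ is consistent for every pair in $\cP(p,r)$.
\end{enumerate}
\end{theorem}

The pair in (i) does not depend on $n$, so even pointwise consistency is impossible. The block length in (ii) depends on neither $p$ nor $r$.

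\subsection{Results on the Block Length}
\begin{theorem}\label{thm:long}
Let $r>r_0(p)$ and $n^\tau\le d=o(n)$ for some $\tau>\max\{0,\,1-(1/r+1/p)^{-1}\}$. Then $\rho(\xi_n^*,\xi_{Nd})\to0$ in probability for every pair in $\cP(p,r)$. If also $d\le n^{2/3}$, then $\rho(\xi_n^*,\xi_n)\to0$ in probability.
\end{theorem}

The restriction $d\le n^{2/3}$ only serves to control the $n-Nd$ observations that the bootstrap discards. The next result follows from standard tools. We include it because it shows that the condition on $r$ in Theorem \ref{thm:short} is sharp.

\begin{theorem}\label{thm:clt}
Let $r>r_1(p)$, $d\to\infty$ and $d=o(n)$. Then for every pair in $\cP(p,r)$ there is a law $\zeta$ such that $d_1(\xi_n,\zeta)\to0$, and $d_1(\xi_n^*,\zeta)\to0$ in probability.
\end{theorem}

\begin{theorem}\label{thm:short}
Let $r<r_1(p)$.
\begin{enumerate}[(i)]
\item For every $\tau<1/(1+2r)$ there are a real-valued pair in $\cP(p,r)$ and a sequence of sample sizes along which $D_n/(1+D_n^*)\to\infty$ in probability, for every choice of $d\le n^\tau$. Along this sequence, $\P(D_n>c_\alpha^*)\to1$ for every $\alpha\in(0,1)$.
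\item If $p=\infty$ and $\tau<1-r$, then for every choice of $d\le n^\tau$ there is a real-valued pair in $\cP(\infty,r)$ for which the bootstrap is not consistent.
\end{enumerate}
\end{theorem}

The finite-dimensional distributions of all our counterexamples have Lebesgue densities bounded by one, so they satisfy the density assumption of \citet{bdk}. Under $H_0$, the condition $r>18$ in their Theorem 1 can therefore be replaced by $r\ge r_1(4)=2/3$, and by no smaller bound. (The endpoint is included because they assume slightly more than four moments.) With long blocks, the limit is $r_0(4)\approx0.528$.

For bounded data, the four theorems combine as follows.

\begin{corollary}\label{cor:bounded}
Let $d=\lfloor n^\tau\rfloor$ with $0<\tau\le2/3$. The bootstrap is consistent throughout $\cP(\infty,r)$ if $r>1/2$, or if $r>\sqrt2-1$ and $\tau>1-r$. It is not if $r<\sqrt2-1$, or if $r<1/2$ and $\tau<1-r$. In particular, it is consistent for all $r>\sqrt2-1$ if and only if $\tau\ge2-\sqrt2$.
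\end{corollary}

\begin{remark}
We do not settle the boundary cases, such as $r=r_0(p)$. For $p<\infty$ and $r_0(p)<r<r_1(p)$, a gap remains between the block length exponents in Theorems \ref{thm:long} and \ref{thm:short}. Theorem \ref{thm:main}(i) concerns estimation of the null distribution. It does not exclude valid tests that avoid this step, such as the conservative shift test of \citet{harris}.
\end{remark}

\section{Outline of Proofs}\label{sec:outline}
\subsection{Outline for Theorem \ref{thm:long}}
Since there is no limit law, we compare the characteristic functions of $S_{Nd}$ and $S_n^*$ directly. The bootstrap draws $N$ out of $N^2$ pairs of blocks, and in this respect it resembles a bootstrap with a small resample size. The pairs are dependent, however, because they share blocks. The main task is to show that, after averaging over one of the processes, the characteristic function hardly depends on the other.

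To make this precise, add to the state space a point $\partial$ that marks a deleted observation. For a vector $x$, let $x^J$ be obtained by replacing the coordinates in $J$ by $\partial$. A random vector $\eta$ is \emph{admissible} if each coordinate either has law $\mu$ or is identically $\partial$; the dependence between the coordinates is arbitrary. A measurable function $G$ with values in a separable Hilbert space is \emph{$(q,w)$-Lipschitz} if
\[
  \|G(\eta)-G(\eta^{\{t\}})\|_{L_q}\le w\quad\text{for all $t$ and all admissible $\eta$}.
\]
This implies $\|G(\eta)-G(\eta^J)\|_{L_q}\le w|J|$. For $1<q<\infty$, put $\Phi(q):=(1+r)/(1+r/q)$. Then $1<\Phi(q)<q$, and
\begin{equation}\label{eq:Phi}
  c<\Phi(q)\iff r(1-c/q)>c-1 .
\end{equation}

\begin{proposition}\label{prop:conc}
Let $(X_t)$ be a stationary process in a Polish space with marginal law $\mu$ and $\beta(k)=\mathcal{O}(k^{-r})$. Let $1\le c\le2$ and $c<\Phi(q)$. Then there is a constant $C$ such that, for all $n$ and $w$ and all $(q,w)$-Lipschitz functions $G$,
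\[
  \E\|G(X_1,\ldots,X_n)-\E G(X_1,\ldots,X_n)\|^c\le Cnw^c .
\]
\end{proposition}

\citet{gm} prove moment bounds of this kind for slowly mixing dynamical systems. For the use of maximal couplings in concentration inequalities, see \citet{kr}.

A real kernel $h\in L_m(\mu\otimes\nu)$ is \emph{canonical} if its integral in either variable vanishes almost everywhere. We set $h(\partial,\cdot):=0$.

\begin{proposition}\label{prop:lip}
Consider a pair in $\cP(p,r)$ and a canonical kernel $h\in L_m(\mu\otimes\nu)$. Let $1<a\le2$ and $a<\Phi(m)$. Then there is a constant $C$ such that, for all finite $I\subset\mathbb{Z}$ and all real $\lambda$, the function
\[
  G_I(x):=\E\exp\Big(i\lambda\sum_{t\in I}h(x_t,Y_t)\Big)
\]
is $(m/a,\,C|\lambda|^a)$-Lipschitz.
\end{proposition}

Averaging over $Y$ thus improves the Lipschitz constant from $|\lambda|$ to $|\lambda|^a$. Take $m=2p$ and $\lambda=n^{-1/2}$, and apply Proposition \ref{prop:conc} with an exponent $b<\Phi(m/a)$. The resulting bound is $n^{1-ab/2}$, and $ab>2$ can be achieved when $r>r_0(p)$. For bounded data and $r<1$, both $a$ and $b$ are close to $1+r$, which explains the condition $(1+r)^2>2$.

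\subsection{Outline for Theorems \ref{thm:main}(i) and \ref{thm:short}}
We describe the examples for bounded data, ignoring factors $n^{o(1)}$. The mixing rate allows runs of length $L$, during which the distribution changes, to start with frequency $L^{-1-r}$. The longest run of $X$ in the sample then has length $n^{1/(1+r)}$, and the longest run of $Y$ inside it has length $n^{1/(1+r)^2}$. If this exceeds $\sqrt n$, it dominates the statistic. But the run of $X$ is missing from the sample with probability close to $1/e$, and then nothing in the data reveals that it could have occurred.

For Theorem \ref{thm:short}(i), both processes have runs of length $n^{1/(1+2r)}$, and a few of them overlap. Shorter blocks cannot reproduce such an overlap. For Theorem \ref{thm:short}(ii), the runs of $X$ oscillate and those of $Y$ are smooth, so that overlaps cancel in $D_n$. The block boundaries destroy this cancellation.

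To obtain a single pair of processes, we superimpose independent layers on rapidly increasing scales. This is a familiar device for counterexamples under mixing; see \citet{bradley} and \citet{gv}.

\appendix
\section{Proofs and Auxiliary Results}\label{app}
The value of $C$ may change from line to line. As in \citet{yoshihara}, we use H\"older's inequality in the following form. Let $\sigma$ be a signed measure of total variation at most $C\delta$, and let $|\sigma|$ be dominated by a sum of at most four probability measures $P_j$. Then, for $u>1$,
\begin{equation}\label{eq:holder}
  \Big|\int F\dd\sigma\Big|\le C\delta^{1-1/u}\max_j\|F\|_{L_u(P_j)} .
\end{equation}
We always apply this after restricting $\sigma$ to the coordinates on which $F$ depends.

\subsection{Bounds for Lipschitz Functions}
\begin{proof}[Proof of Proposition \ref{prop:conc}]
Since $c\le2$, there is a map $\iota$ into a Hilbert space with $\|\iota(u)-\iota(v)\|^2=\|u-v\|^c$ \citep{schoenberg}. Put $F:=\iota\circ G$, and let $\Var$ denote the expected squared distance from the mean. Comparing $G(X)$ with an independent copy and using Jensen's inequality gives $\E\|G(X)-\E G(X)\|^c\le2\Var F(X)$. Define
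\[
  v_k:=\sup\E\,\Var\big(F(X_I,\eta)\mid\eta\big),
\]
where $I\subset\{1,\ldots,n\}$ ranges over the intervals with $|I|\le2^k$, and $\eta$ over the admissible vectors that are indexed by the remaining coordinates and independent of $X_I$. It suffices to prove that $v_k\le C2^kw^c$. Deleting a single coordinate shows that $v_0\le w^c$.

Let $I=I'\cup I''$, where $I'$ and $I''$ are adjacent intervals of length at most $2^k$ and $I'$ ends at $t$. Let $(X'_s)_{s>t}$ be the maximal coupling at time $t$, with $(X,X')$ independent of $\eta$, and put
\[
  \omega:=(X_{I'},X_{I''},\eta),\qquad\omega':=(X_{I'},X'_{I''},\eta).
\]
Both vectors are admissible. The three parts of $\omega'$ are independent, so the Efron--Stein inequality gives $\E\,\Var(F(\omega')\mid\eta)\le2v_k$.

Let $t+R$ be the last index at which $\omega$ and $\omega'$ differ, with $R=0$ if they are equal. The event $\{2^j\le R<2^{j+1}\}$ has probability at most $\beta(2^j)$. On it we have $\omega^J=\omega'^J$ for the fixed set $J=I''\cap(t,t+2^{j+1})$, and hence
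\[
  \|G(\omega)-G(\omega')\|\le\|G(\omega)-G(\omega^J)\|+\|G(\omega')-G(\omega'^J)\|.
\]
The right-hand side has $L_q$-norm at most $2^{j+2}w$. By H\"older's inequality and Eq.~\eqref{eq:Phi},
\[
  \E\|F(\omega)-F(\omega')\|^2\le\sum_{j=0}^k\beta(2^j)^{1-c/q}(2^{j+2}w)^c\le Cw^c2^{k(1-\varepsilon)}
\]
for some $\varepsilon\in(0,1)$. Therefore $\sqrt{v_{k+1}}\le\sqrt{2v_k}+Cw^{c/2}2^{k(1-\varepsilon)/2}$. Dividing by $2^{(k+1)/2}$ and summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Fix $t\in I$ and $x$. Put $z_s:=\lambda h(x_s,Y_s)$ and $\bar h(x_s):=\|h(x_s,\cdot)\|_{L_m(\nu)}$. Discarding a $\mu$-null set of values, we may assume that $\bar h(x_s)<\infty$ and $\E z_s=0$ for all $s$. Let
\[
  J_k:=\{s\in I\mid2^k\le|s-t|<2^{k+1}\},\qquad E_k:=\exp\Big(i\sum_{l\ge k}\sum_{s\in J_l}z_s\Big).
\]
Since $E_0=1+\sum_{k\ge0}(E_k-E_{k+1})$, we have
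\[
  G_I(x)-G_I(x^{\{t\}})=\E[(e^{iz_t}-1-iz_t)E_0]+i\sum_{k\ge0}\E[z_t(E_k-E_{k+1})].
\]
Here $|e^{iz_t}-1-iz_t|\le2|z_t|^a$ and $|E_k-E_{k+1}|\le2|\sum_{s\in J_k}z_s|^{a-1}$.

The joint law of $Y_t$ and $(Y_s)_{|s-t|\ge2^k}$ differs from the product of their laws by at most $6\beta(2^k)$ in total variation norm. To see this, first separate the past, $Y_t$ and the future from each other, and then rejoin the past and the future. Under the product law, $z_t(E_k-E_{k+1})$ has mean zero. Eq.~\eqref{eq:holder} with $u=m/a$ and H\"older's inequality now give
\[
  |G_I(x)-G_I(x^{\{t\}})|\le C|\lambda|^a\Big\{\bar h(x_t)^a+\bar h(x_t)\sum_{k\ge0}\beta(2^k)^{1-a/m}\Big(\sum_{s\in J_k}\bar h(x_s)\Big)^{a-1}\Big\}.
\]
Insert an admissible vector for $x$. By the inequalities of H\"older and Minkowski, the $L_{m/a}$-norm of the braces is at most $\|h\|_{L_m}^a\{1+\sum_k\beta(2^k)^{1-a/m}2^{(k+1)(a-1)}\}$. This is finite by Eq.~\eqref{eq:Phi}.
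\end{proof}

\subsection{Proof of Consistency for Long Blocks}
In this subsection, the assumptions of Theorem \ref{thm:long} are in force. The conditions on $r$ and $\tau$ are strict and continuous in $1/p$, so we may assume $p<\infty$. Put $m:=2p$ and choose $\gamma$ with $1-\tau<\gamma<\min\{1,(1/r+1/p)^{-1}\}$. Then
\begin{equation}\label{eq:gamma}
  0<\gamma<\min\{1,r\},\qquad r(1-\gamma/p)>\gamma,\qquad Nn^{-\gamma}\to0 .
\end{equation}

\begin{lemma}\label{lem:exp}
There are $a,b\in(1,2]$ with $\sqrt2<a<\Phi(m)$, $b<\Phi(m/a)$ and $ab>2$.
\end{lemma}
\begin{proof}
If $a_0:=\Phi(m)>2$, take $a=2$ and $b$ close to $1$. Otherwise, let $b_0:=\Phi(m/a_0)$, so that $b_0<a_0\le2$. Then
\[
  \frac1{a_0b_0}=\frac{1/a_0+r/m}{1+r}=\frac1m+\frac{1-1/m}{(1+r)^2},
\]
which is less than $1/2$ if and only if $r>r_0(p)$. Take $a$ and $b$ slightly below $a_0$ and $b_0$.
\end{proof}

We fix such $a$ and $b$ and a canonical kernel $h\in L_m(\mu\otimes\nu)$, and write
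\[
  q:=m/a,\qquad\chi_j:=\E\exp\Big(i\lambda\sum_{t=1}^jh(X_t,Y_t)\Big).
\]
We denote by $w=C|\lambda|^a$ the Lipschitz constant from Proposition \ref{prop:lip}.

\begin{lemma}\label{lem:cut}
It holds that $|\chi_{Nd}-\chi_d^N|\le C(n|\lambda|^{ab}+N|\lambda|^{2\gamma})$.
\end{lemma}
\begin{proof}
By telescoping, it suffices to show that $|\chi_{j+d}-\chi_j\chi_d|\le C(dw^b+|\lambda|^{2\gamma})$ for all $j\ge1$. Put $I^-:=\{1-j,\ldots,0\}$ and $I^+:=\{1,\ldots,d\}$, and for $k\ge0$ let
\[
  I_k^-:=\{t\in I^-\mid1-t\ge2^k\},\quad I_k^+:=\{t\in I^+\mid t\ge2^k\},\quad E_k^\pm:=\exp\Big(i\lambda\sum_{t\in I_k^\pm}h(x_t,y_t)\Big).
\]
Then $|I_k^\pm\setminus I_{k+1}^\pm|\le2^k$, and $I_k^-$ and $I_l^+$ are at distance at least $2^{k\vee l}$.

Let $P_X$ be the law of $(X_t)$, let $\tilde P_X$ be the product of the laws of $(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$, and put $\sigma_X:=P_X-\tilde P_X$. With the same notation for $Y$,
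\[
  \chi_{j+d}-\chi_j\chi_d=\int E_0^-E_0^+\dd\big(\sigma_X\otimes\tilde P_Y+\tilde P_X\otimes\sigma_Y+\sigma_X\otimes\sigma_Y\big).
\]
The measure $\sigma_X$ annihilates all functions of the past alone or of the future alone. With $\Gamma_k^\pm:=G_{I_k^\pm}-G_{I_{k+1}^\pm}$, the first of the three integrals therefore equals
\[
  \int G_{I^-}G_{I^+}\dd\sigma_X=\sum_{k,l\ge0}\int\Gamma_k^-\Gamma_l^+\dd\sigma_X .
\]
We have $|\Gamma_k^\pm|\le2$, and $\|\Gamma_k^\pm\|_{L_q}\le w2^k$ under both $P_X$ and $\tilde P_X$. We use $|\Gamma|\le2|\Gamma|^{b-1}$ for the factor with the larger index and apply Eq.~\eqref{eq:holder} with $u=q/b$. The term with indices $k,l$ is then at most
\[
  C\beta(2^{k\vee l})^{1-b/q}(w2^{k\vee l})^{b-1}\,w2^{k\wedge l}\le Cw^b2^{-\varepsilon k}2^l
\]
for some $\varepsilon>0$, by Eq.~\eqref{eq:Phi}. Only $2^l\le d$ contributes, so the sum is at most $Cdw^b$. The second integral is treated symmetrically.

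With $\Delta_k^\pm:=E_k^\pm-E_{k+1}^\pm$, the third integral equals $\sum_{k,l}\int\Delta_k^-\Delta_l^+\dd(\sigma_X\otimes\sigma_Y)$. On the coordinates involved in the term with indices $k,l$, the measure has total variation at most $4\beta(2^{k\vee l})^2$, and it is dominated by $(P_X+\tilde P_X)\otimes(P_Y+\tilde P_Y)$. Under each of these four product laws, $|e^{iz}-1|\le2|z|^\gamma$ gives $\|\Delta_k^\pm\|_{L_{m/\gamma}}\le C(|\lambda|2^k)^\gamma$. By Eq.~\eqref{eq:holder} with $u=p/\gamma$, the third integral is at most
\[
  C|\lambda|^{2\gamma}\sum_{k,l\ge0}\beta(2^{k\vee l})^{2(1-\gamma/p)}2^{\gamma(k+l)},
\]
and the series converges by Eq.~\eqref{eq:gamma}.
\end{proof}

For two blocks $x,y$ of length $d$, put $g(x,y):=\exp(i\lambda\sum_{t=1}^dh(x_t,y_t))$. The bootstrap counterpart of $\chi_{Nd}$ is $\hat\chi^N$, where $\hat\chi:=N^{-2}\sum_{j,k=1}^Ng(\mathbf{X}_j,\mathbf{Y}_k)$.

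\begin{lemma}\label{lem:boot}
If $\lambda=\mathcal{O}(n^{-1/2})$, then $\hat\chi^N-\chi_{Nd}\to0$ in probability.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cut} and Eq.~\eqref{eq:gamma}, we may replace $\chi_{Nd}$ by $\chi_d^N$. Let $g=\chi_d+g_1(x)+g_2(y)+g_{12}(x,y)$ be the Hoeffding decomposition with respect to $\mathcal{L}(\mathbf{X}_1)\otimes\mathcal{L}(\mathbf{Y}_1)$. Then
\[
  N(\hat\chi-\chi_d)=\sum_jg_1(\mathbf{X}_j)+\sum_kg_2(\mathbf{Y}_k)+R,\qquad R:=\frac1N\sum_{j,k}g_{12}(\mathbf{X}_j,\mathbf{Y}_k).
\]
The first sum equals $G(X)-\E G(X)$, where $G$ is the sum of the functions $G_I$ over the index sets $I$ of the $N$ blocks. Each coordinate enters only one summand, so $G$ is $(q,w)$-Lipschitz. By Proposition \ref{prop:conc}, the $b$-th absolute moment of the first sum is at most $Cn^{1-ab/2}$, which tends to zero. The same holds for the second sum.

Next, $\E|R|^2\le\sum_{|u|,|v|<N}|c(u,v)|$, where $c(u,v):=\E\,g_{12}(\mathbf{X}_0,\mathbf{Y}_0)\overline{g_{12}(\mathbf{X}_u,\mathbf{Y}_v)}$. We always have $|c(u,v)|\le\Var\,g=1-|\chi_d|^2=:\delta$. Put $\beta_u:=\beta((|u|-1)d)$ for $|u|\ge2$ and $\beta_u:=1$ otherwise. Because $g_{12}$ integrates to zero in each variable, $c(u,v)$ does not change if we subtract the product of the marginals from $\mathcal{L}(\mathbf{X}_0,\mathbf{X}_u)$, from $\mathcal{L}(\mathbf{Y}_0,\mathbf{Y}_v)$, or from both. Since $|g_{12}|\le4$, this gives $|c(u,v)|\le C\beta_u\beta_v$. By Eq.~\eqref{eq:gamma},
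\[
  \sum_{u=1}^N\beta(ud)\le C\sum_{u=1}^N(ud)^{-\gamma}\le CNn^{-\gamma}\to0 .
\]
Hence $\E|R|^2\le9\delta+o(1)$, and $\Delta:=N|\hat\chi-\chi_d|=\mathcal{O}_\P(\sqrt\delta)+o_\P(1)$.

Finally, $|\chi_d|\le1-\delta/2$ implies
\[
  |\hat\chi^N-\chi_d^N|\le\Delta\,(1-\delta/2+\Delta/N)^{N-1}\le\Delta\,e^{\Delta}e^{-(N-1)\delta/2}.
\]
This tends to zero in probability, because $\Delta=\mathcal{O}_\P(1)$ and $\sqrt\delta\,e^{-(N-1)\delta/2}\le(N-1)^{-1/2}\to0$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $\eta_n$ be laws and $\hat\eta_n$ random laws on $[0,\infty)$. If $\int e^{-s_nx}\dd(\hat\eta_n-\eta_n)(x)\to0$ in probability for every bounded positive sequence $(s_n)$, then $\rho(\hat\eta_n,\eta_n)\to0$ in probability.
\end{lemma}
\begin{proof}
Let $F_n$ and $\hat F_n$ be the distribution functions in the definition of $\rho$. Fix $\varepsilon=1/J$ with $J\in\mathbb{N}$, and a continuous $\psi$ with $\mathbf{1}_{[0,1]}\le\psi\le\mathbf{1}_{[0,e^\varepsilon)}$. On $[0,\infty)$, the function $\psi(y)$ is a uniform limit of polynomials in $e^{-y}$. Hence $\int\psi(e^{-t_n}(1+x))\dd(\hat\eta_n-\eta_n)(x)\to0$ in probability whenever $(t_n)$ is bounded below. Apply this to $t_{n,j}$ and $t_{n,j}-\varepsilon$, where $t_{n,j}\ge0$ is the $j\varepsilon$-quantile of $F_n$. For $1\le j<J$ we obtain
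\[
  \hat F_n(t_{n,j}+\varepsilon)\ge j\varepsilon-o_\P(1),\qquad\hat F_n(t_{n,j}-\varepsilon)\le j\varepsilon+o_\P(1).
\]
By monotonicity, $\rho(\hat\eta_n,\eta_n)\le\varepsilon+o_\P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Write $Z_t=z(X_t,Y_t)$. Let $(e_j)$ be an orthonormal basis of the tensor product space, let $W=(W_j)$ be i.i.d.\ standard normal and independent of everything else, and put $h_W:=\sum_jW_j\langle e_j,z\rangle$. The series converges in $L_m(\P_W\otimes\mu\otimes\nu)$, and its partial sums are canonical. For almost every $W$, the kernel $h_W$ is therefore canonical and belongs to $L_m(\mu\otimes\nu)$. For fixed points $(x_t,y_t)$, the sum $\sum_th_W(x_t,y_t)$ is centred normal with variance $\|\sum_tz(x_t,y_t)\|^2$.

Given a bounded positive sequence $(s_n)$, take $h=h_W$ and $\lambda=\sqrt{2s_n/(Nd)}$. Then
\begin{equation}\label{eq:laplace}
  \E^*e^{-s_n\|S_n^*\|^2}-\E e^{-s_n\|S_{Nd}\|^2}=\E_W\big[\hat\chi^N-\chi_{Nd}\big],
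\end{equation}
which tends to zero in $L_1$ by Lemma \ref{lem:boot} and dominated convergence.

We turn to the centring terms in Eq.~\eqref{eq:rep}. Apply Proposition \ref{prop:conc} with the exponents $m$ and $a$ to additive functions of $X$, of $Y$ and of the joint process. This gives
\begin{equation}\label{eq:sums}
  \E\Big\|\sum_{t=1}^jU_t\Big\|^a+\E\Big\|\sum_{t=1}^jV_t\Big\|^a+\E\Big\|\sum_{t=1}^jZ_t\Big\|^a\le Cj .
\end{equation}
Given the data, $Nd\,\bar U^*$ is a sum of $N$ i.i.d.\ block sums and has mean $\sum_{t\le Nd}U_t$. The von Bahr--Esseen inequality in Hilbert space and Eq.~\eqref{eq:sums} yield $\E\|Nd\,\bar U^*\|^a\le Cn$, and likewise for $\bar V^*$. Hence the centring terms of $D_n$, $D_{Nd}$ and $D_n^*$ are $\mathcal{O}_\P(n^{2/a-3/2})$. This is $o_\P(1)$, since $a>\sqrt2>4/3$. The functions $x\mapsto e^{-s_n\|x\|^2}$ are uniformly bounded and uniformly Lipschitz. Thus Eq.~\eqref{eq:laplace} implies $\E^*e^{-s_nD_n^*}-\E e^{-s_nD_{Nd}}\to0$ in probability, and Lemma \ref{lem:laplace} gives the first claim.

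If $d\le n^{2/3}$, then Eq.~\eqref{eq:sums} shows that $S_n-\sqrt{Nd/n}\,S_{Nd}=\mathcal{O}_\P(d^{1/a}n^{-1/2})=o_\P(1)$. Consequently, $\log(1+D_n)-\log(1+D_{Nd})=o_\P(1)$, and so $\rho(\xi_n,\xi_{Nd})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The condition $r>r_0(p)$ is equivalent to $1/p<1-1/(r^2+2r)$, and it implies $r>\sqrt2-1$. Hence
\[
  \frac1r+\frac1p<1+\frac12\Big(\frac1r+\frac1{r+2}\Big)<1+\sqrt2 .
\]
Theorem \ref{thm:long} therefore applies with $\tau=2-\sqrt2<3/5$.
\end{proof}

\subsection{The Gaussian Regime}
\begin{proof}[Proof of Theorem \ref{thm:clt}]
Again we may assume $p<\infty$. Choose $\kappa\in(1/2,1)$ with $\kappa\le r(1-1/p)$. By Eq.~\eqref{eq:holder},
\begin{equation}\label{eq:cov}
  |\E\langle U_0,U_k\rangle|+|\E\langle V_0,V_k\rangle|\le C(1+|k|)^{-\kappa}.
\end{equation}
Let $\Pi$ be an orthogonal projection, let $k\ge1$, and let $T$ be a function of $(X_t,Y_t)_{t\le0}$. Since $z$ is centred in each variable, $\E\langle T,\Pi Z_k\rangle$ equals the integral of the same function with respect to the measure $\sigma_X\otimes\sigma_Y$ from the proof of Lemma \ref{lem:cut}. By Eq.~\eqref{eq:holder},
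\[
  |\E\langle T,\Pi Z_k\rangle|\le Ck^{-2\kappa}\|T\|_{L_{2p}}\|\Pi Z_0\|_{L_{2p}} .
\]
With $\Pi$ of rank one and $T$ equal to $\Pi Z_0$ times a suitable sign depending on the past, this verifies the condition of \citet{dr} for every linear functional of $Z_t$. With $T=\Pi Z_0$, it gives $\E\|\Pi S_n\|^2\le C\|\Pi Z_0\|_{L_{2p}}^2$, which is arbitrarily small for suitable $\Pi$ of finite codimension. Hence $d_2(S_n,\mathcal{G})\to0$ for a centred Gaussian vector $\mathcal{G}$. Let $\zeta$ be the law of $\|\mathcal{G}\|^2$.

Let $\hat\eta$ be the empirical law of the $N^2$ vectors $T_{jk}:=d^{-1/2}\sum_{t=1}^dU_{(j-1)d+t}\otimes V_{(k-1)d+t}$, each of which is distributed as $S_d$. For bounded $F$, the covariance of $F(T_{jk})$ and $F(T_{j'k'})$ is $\mathcal{O}(\beta(d))$ if $|j-j'|\ge2$ and $|k-k'|\ge2$. Thus $\int F\dd\hat\eta-\E F(S_d)\to0$ in probability. By uniform integrability of $\|S_d\|^2$, this extends to $F=\|\cdot\|^2$, and so $d_2(\hat\eta,\mathcal{G})\to0$ in probability. Coupling the summands one by one as in \citet{bf} shows that, given the data, $d_2(S_n^*-\E^*S_n^*,\mathcal{G})\le d_2(\hat\eta,\mathcal{G})$.

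The bootstrap mean is $\E^*S_n^*=\sqrt{N/d}\,\sum_{t=1}^dM_t\otimes M_t'$, where $M_t:=N^{-1}\sum_jU_{(j-1)d+t}$ and $M_t'$ is formed from $V$ in the same way. By Eq.~\eqref{eq:cov},
\[
  |\E\langle M_s,M_t\rangle|\le C\big\{N^{-1}(1+\mathrm{dist}(s-t,d\mathbb{Z}))^{-\kappa}+n^{-\kappa}\big\},
\]
and likewise for $M'$. By independence, $\E\|\E^*S_n^*\|^2\le C(N^{-1}+n^{1-2\kappa})\to0$.

Finally, $\E\|\bar U\|^2\le Cn^{-\kappa}$ and $\E\|\bar U^*\|^2\le C(n^{-\kappa}+N^{-1}d^{-\kappa})\le Cn^{-\kappa}$, and likewise for $V$. The centring terms of $D_n$ and $D_n^*$ thus have second moments $\mathcal{O}(n^{1-2\kappa})$. The theorem follows, since convergence of vectors in $d_2$ implies convergence of their squared norms in $d_1$.
\end{proof}

\subsection{Construction of the Counterexamples}
A \emph{background} is a pair $(X^-,Y^-)$ of independent, stationary, $M$-dependent processes with values in $[0,M]$, for some $M$. We perturb it by \emph{layers}, which depend on the sample size $n$.

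A layer is specified by a frequency $\pi$, a length $L$, an offset $o$ and a profile $f:\mathbb{Z}\to[-1,1]$ that vanishes outside $[0,L)$. Let $(\varepsilon_u)$ be i.i.d.\ Bernoulli variables with mean $\pi$. If $\varepsilon_u=1$, we call $[u,u+L)$ a \emph{run}. With further independent variables $\omega_t$, uniform on $(0,1)$, the layer is the process
\[
  H\,\mathbf{1}\{\omega_t\le o+A_t/K\},\qquad A_t:=\sum_u\varepsilon_uf(t-u),\qquad H:=\frac{(\pi L)^{-1/p}}{\log n}.
\]
We always require that $\pi L^{1+r}\to0$ and that $L$ is at least a fixed positive power of $n$. We also require that either $o=0$ and $f\ge0$, or $o=1/2$ and $p=\infty$. A given point is covered by more than $K/2$ runs with probability at most $(\pi L)^{K/2}$. We fix the constant $K$ so large that this is $o(1/n)$.

A layer has $L_p$-norm at most $1/\log n$. Its mixing coefficients vanish for $k\ge L$, and replacing $(\varepsilon_u)_{u\le0}$ by an independent copy shows that $\beta(1)\le2\pi L$. Thus
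\begin{equation}\label{eq:layer}
  \sup_kk^r\beta(k)\le2\pi L^{1+r}\to0 .
\end{equation}

In Lemmas \ref{lem:red} to \ref{lem:C}, the background is fixed, $n\to\infty$, and $X$ and $Y$ are obtained by adding independent layers to $X^-$ and $Y^-$. Constants may depend on the background. The parameters of the layers carry the index $X$ or $Y$, and $B_t$ is the analogue of $A_t$ for $Y$. Put $Q:=\sum_{t=1}^n(A_t-\bar A)B_t$, and let $Q^*$ be its bootstrap version, formed with the same draws as $D_n^*$.

\begin{lemma}\label{lem:red}
There are numbers $\Lambda=\Lambda(n)$ such that, for every choice of $d\le n$,
\[
  \sqrt{D_n}=\Lambda n^{-1/2}|Q|+\mathcal{O}_\P(1),\qquad\sqrt{D_n^*}=\Lambda(Nd)^{-1/2}|Q^*|+\mathcal{O}_\P(\sqrt{\log n}).
\]
They satisfy $\Lambda\ge C^{-1}(\pi_XL_X\pi_YL_Y)^{-1/(2p)}(\log n)^{-2}$, and $\Lambda\le C$ if $p=\infty$.
\end{lemma}
\begin{proof}
We use $\phi(x)=\sqrt2\,\mathbf{1}_{[0,x]}$. Put $\alpha_t:=\E[\phi(X_t)\mid A]$ and $R_t:=\phi(X_t)-\alpha_t$, and define $\alpha_t'$ and $R_t'$ from $Y$ and $B$ in the same way. Then $\sqrt{nD_n}$ is the norm of
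\[
  \sum_t(\alpha_t-\bar\alpha)\otimes\alpha_t'+\sum_tR_t\otimes(\alpha_t'-\bar\alpha')+\sum_t\big(\phi(X_t)-\overline{\phi(X)}\big)\otimes R_t' .
\]
Given $X$ and $B$, the vectors $R_t'$ are centred and $M$-dependent. The third sum therefore has second moment at most $(2M+1)\,n\,\E\|\phi(X_1)\|^2\,\E\|\phi(Y_1)\|^2\le Cn$. Conditioning on $A$ and $B$ gives the same bound for the second sum. For the bootstrap, we also condition on the draws. The bounds are then multiplied by the largest number of times that a block is drawn, whose expectation is $\mathcal{O}(\log n)$.

With probability tending to one, no point of $[1,n]$ is covered by more than $K/2$ runs of either layer. In that case $\alpha_t$ equals a constant plus $A_te_X/K$, where
\[
  e_X:=\E\phi(X_1^-+H_X)-\E\phi(X_1^-),
\]
and similarly for $\alpha_t'$. The first sum is then $Q\,e_X\otimes e_Y/K^2$, and its bootstrap version is $Q^*e_X\otimes e_Y/K^2$. Put $\Lambda:=\|e_X\|\|e_Y\|/K^2$. The function $e_X$ takes values in $[0,\sqrt2]$, is supported in $[0,M+H_X]$ and has integral $\sqrt2H_X$. Hence $2H_X^2/(M+H_X)\le\|e_X\|^2\le2H_X$, which gives the bounds on $\Lambda$.
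\end{proof}

If $f_Y=\mathbf{1}_{[0,L_Y)}$, then $Q$ is a linear form in the Bernoulli variables of the $Y$-layer, with coefficients
\[
  c_v:=\sum_{t\in[v,v+L_Y)\cap[1,n]}(A_t-\bar A).
\]
Let $J$ be the number of indices $v$ with $c_v\ge L_Y/4$. The Kolmogorov--Rogozin inequality gives
\begin{equation}\label{eq:kr}
  \P\big(|Q|\le L_Y/16\mid A\big)\le C(\pi_YJ)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:A}
Let $r<r_0(p)$, and let $\hat\xi_n$ be an estimator. For all large $n$, there is a choice of layers with $\P(\rho(\hat\xi_n,\xi_n)\ge1/6)\ge1/4$.
\end{lemma}
\begin{proof}
We use Le Cam's two-point argument. Fix $s\in(r,r_0(p))$ and take zero offsets and
\[
  L_X=\lceil n^{1/(1+s)}\rceil,\quad\pi_X=\frac1n,\qquad L_Y=\lceil n^{1/(1+s)^2}\rceil,\quad\pi_Y=\frac{\log n}{L_X},\quad f_Y=\mathbf{1}_{[0,L_Y)} .
\]
In model $0$ we take $f_X=0$, and in model $1$ we take $f_X=\mathbf{1}_{[0,L_X)}$. Let $\P_j$ be the law of the sample and $\xi_n^{(j)}$ the law of $D_n$ in model $j$.

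In model $0$ we have $Q=0$, so $D_n=\mathcal{O}_\P(1)$. In model $1$, with probability tending to $1/e$, exactly one $X$-run meets $[1,n]$ and this run is contained in $[1,n]$. In that case $c_v=L_Y(1-L_X/n)$ for $L_X-L_Y+1$ values of $v$, so that $\pi_YJ\ge\frac12\log n$. Moreover,
\[
  \Lambda L_Yn^{-1/2}\ge C^{-1}n^\delta(\log n)^{-3},\qquad\delta:=\frac1{2p}+\frac{1-1/(2p)}{(1+s)^2}-\frac12,
\]
and $\delta>0$ because $s<r_0(p)$. By Eq.~\eqref{eq:kr} and Lemma \ref{lem:red}, $\P_1(D_n>n^\delta)\ge1/e-o(1)$. Hence $\rho(\xi_n^{(0)},\xi_n^{(1)})>1/3$ for large $n$.

On the other hand, the probability that no $X$-run meets $[1,n]$ also tends to $1/e$. Given this event, the sample in model $1$ has law $\P_0$. Thus $\P_1\ge\P_0/3$ for large $n$. If $\P_0(\rho(\hat\xi_n,\xi_n^{(0)})\ge1/6)\ge1/4$, we choose model $0$. Otherwise, the triangle inequality gives $\P_0(\rho(\hat\xi_n,\xi_n^{(1)})\ge1/6)\ge3/4$, and we choose model $1$.
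\end{proof}

\begin{lemma}\label{lem:B}
Let $r<r_1(p)$ and $\tau<1/(1+2r)$. There are layers such that $D_n/(1+D_n^*)\to\infty$ in probability, uniformly in $d\le n^\tau$.
\end{lemma}
\begin{proof}
Fix $s\in(r,r_1(p))$ with $\tau<1/(1+2s)$. For both layers, take
\[
  o=0,\qquad L=\lceil n^{1/(1+2s)}\rceil,\qquad\pi=L^{-1-s}\log n,\qquad f=\mathbf{1}_{[0,L)} .
\]
Then $n\pi^2L$ is of order $(\log n)^2$. With probability tending to one, $\bar A\le1/4$, at least $n\pi/2$ runs of $X$ start in $[1,n-L]$, and no point of $[1,n]$ is covered by more than $K/2$ of them. If such a run starts at $u$, then $c_v\ge L/4$ for $u\le v\le u+L/2$. Hence $J\ge n\pi L/(2K)$, and Eq.~\eqref{eq:kr} shows that $|Q|>L/16$ with probability tending to one. Furthermore,
\[
  \Lambda Ln^{-1/2}\ge C^{-1}L^{1+s/p}n^{-1/2}(\log n)^{-3},
\]
which exceeds a positive power of $n$ because $s<r_1(p)$. By Lemma \ref{lem:red}, it remains to show that $Q^*=o_\P(L)$ for every sequence $d\le n^\tau$.

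Let $\tilde A$ and $\tilde B$ be $A$ and $B$ centred at their means over $[1,Nd]$. Their mean squares $v_A,v_B$ over this interval are $\mathcal{O}_\P(\pi L)$, and
\[
  Q^*=\sum_t\tilde A_t^*\tilde B_t^*-\frac1{Nd}\sum_t\tilde A_t^*\sum_t\tilde B_t^* .
\]
We apply the Cauchy--Schwarz inequality within each block and use the independence of the draws. The first term has conditional variance at most $Nd^2v_Av_B$, and the second has conditional second moment at most $d^2v_Av_B$. Both bounds are $\mathcal{O}_\P(dL(\log n)^2)=o_\P(L^2)$.

The conditional mean of the first term is
\[
  \frac1N\sum_{j=1}^d\Big(\sum_{t\equiv j}\tilde A_t\Big)\Big(\sum_{t\equiv j}\tilde B_t\Big),
\]
where the inner sums run over a residue class modulo $d$ in $[1,Nd]$. The numbers of points of an interval in two residue classes differ by at most one. Each inner sum is therefore bounded in absolute value by the number of runs that meet $[1,n]$, which is $\mathcal{O}_\P(n\pi)$. Hence the conditional mean is $\mathcal{O}_\P(d^2n\pi^2)=\mathcal{O}_\P(d^2L^{-1}(\log n)^2)=o_\P(L)$.
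\end{proof}

\begin{lemma}\label{lem:C}
Let $p=\infty$, $s>r>1/3$, $\delta>0$ and $\tau<1-s(1+3\delta)$. If $n^{1/2+3\delta}\le d\le n^\tau$, then there are layers such that $\rho(\xi_n^*,\xi_n)\to1$ in probability.
\end{lemma}
\begin{proof}
For an integer $j\ge1$ to be fixed below, put
\[
  l=\lceil n^{1/2+\delta}\rceil,\quad L_X=(j+1)l,\quad L_Y=\lceil n^{1/2+2\delta}\rceil,\quad\pi_X=L_X^{-1-s},\quad\pi_Y=L_Y^{-1-s}.
\]
Take $o_X=1/2$ and $f_X(t)=2^{-j}(-1)^k\binom jk$ for $kl\le t<(k+1)l$ and $0\le k\le j$. Take $o_Y=0$ and $f_Y(t)=\psi(t/L_Y)$, where $\psi:\mathbb{R}\to[0,1]$ is smooth, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Then $\sum_tf_X(t)=0$. The sum $\sum_tf_X(t)f_Y(t+u)$ consists of $l$ differences of $\psi$ of order $j$ and step $l/L_Y$. We can therefore fix $j$ such that
\begin{equation}\label{eq:cancel}
  \sup_u\Big|\sum_tf_X(t)f_Y(t+u)\Big|\le Cl\,(l/L_Y)^j\le Cn^{-3}.
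\end{equation}

We say that an interval \emph{cuts} a run if it meets the run without containing it. With probability tending to one, $[1,n]$ cuts no $X$-run. Then $\bar A=0$, and $Q=\mathcal{O}(1/n)$ by Eq.~\eqref{eq:cancel}. Hence $D_n=\mathcal{O}_\P(1)$. By Lemma \ref{lem:red}, it now suffices to show that $|Q^*|\ge l/C$ with probability tending to one.

For an $X$-block and a $Y$-block, let $T$ be the inner product of the corresponding segments of $A$ and $B$. By Eq.~\eqref{eq:cancel}, the $X$-runs contained in the $X$-block contribute at most one to $|T|$. The proportion of blocks that cut an $X$-run is $\mathcal{O}_\P(\pi_XL_X)=o_\P(1)$. So $|T|\le1$ for at least half of all pairs, with probability tending to one.

Call an $X$-block \emph{good} if it cuts exactly one $X$-run, and this run meets it in its last $k$ positions for some $k\in[l/2,l]$. Call a $Y$-block \emph{good} if $B_t\ge1$ in its last $l$ positions. If both blocks are good, then $T\ge2^{-j-1}l-1$. The two events have probabilities at least $\pi_Xl/C$ and $\pi_YL_Y/C$. They are independent for non-adjacent blocks, since $L_X,L_Y\le d$. Moreover,
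\[
  N\cdot\pi_Xl\cdot\pi_YL_Y\ge C^{-1}n^{1-\tau-s(1+3\delta)}\to\infty .
\]
By Chebyshev's inequality, both numbers of good blocks exceed half their expectations with probability tending to one. The proportion $\hat q$ of pairs of good blocks thus satisfies $N\hat q\to\infty$ in probability. Given $A$ and $B$, the sum $\sum_tA_t^*B_t^*$ consists of $N$ independent draws of $T$. The Kolmogorov--Rogozin inequality shows that $|\sum_tA_t^*B_t^*|>2^{-j-4}l$ with probability tending to one.

It remains to bound the centring term $\bar B^*\sum_tA_t^*$. We have $\bar B^*=\mathcal{O}_\P(\pi_YL_Y)$. The conditional mean of $\sum_tA_t^*$ vanishes unless $[1,Nd]$ cuts an $X$-run. Only cut runs contribute to a block sum of $A$, so the expected conditional variance is at most $CNL_X^2\cdot\pi_XL_X$. Since $N\le n^{1/2}$ and $s>1/3$,
\[
  N\pi_XL_X(\pi_YL_Y)^2\le n^{(1-3s)/2}\to0 .
\]
The centring term is therefore $o_\P(l)$.
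\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(i) and \ref{thm:short}]
We start with two independent i.i.d.\ sequences, uniform on $[0,1]$. At stage $k$, the pair constructed so far is a background. We choose a sample size $n_k$ and add new independent layers for this sample size. We require $n_1\ge3$ and $\log n_k\ge n_{k-1}^2$. By Eq.~\eqref{eq:layer}, we may also require that each new layer satisfies $\beta(j)\le2^{-k}j^{-r}$ for all $j$. All sufficiently large $n_k$ meet these conditions.

The sums of all layers converge in $L_p$, since $\sum_k1/\log n_k<\infty$. Each of the two limiting processes is stationary with $\beta(j)\le j^{-r}$, so the limiting pair belongs to $\cP(p,r)$. Because of the uniform summands, its finite-dimensional densities are bounded by one. Shifting a uniform vector on the unit cube by $x$ changes the probability of any event by at most $\|x\|_1$. For events depending on the first $n_k$ observations, the probabilities after stage $k$ and in the limit thus differ by at most
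\[
  2n_k\sum_{j>k}\frac1{\log n_j}\le\frac C{n_k}.
\]
The two corresponding laws $\xi_{n_k}$ are therefore also within distance $C/n_k$ in $\rho$.

For Theorem \ref{thm:main}(i), we take at each stage a sufficiently large $n_k$ and the layers from Lemma \ref{lem:A}. The limiting pair then satisfies $\P(\rho(\hat\xi_{n_k},\xi_{n_k})\ge1/7)\ge1/4-o(1)$.

For Theorem \ref{thm:short}(i), we take the layers from Lemma \ref{lem:B}, with $n_k$ so large that
\[
  \P\big(D_{n_k}\le k(1+D_{n_k}^*)\big)\le1/k\qquad\text{for all }d\le n_k^\tau .
\]
This gives the first claim. If $D_n\le c_\alpha^*$, then the conditional probability of $\{D_n^*\ge D_n\}$ is at least $\alpha$, so Markov's inequality gives the second claim. The $n_k$ can be taken from any prescribed infinite set. The bootstrap is not consistent for this pair: the same argument gives $\P(D_n>2c_\alpha^*+1)\to1$ along $(n_k)$, which the remark in Section \ref{sec:stat} rules out for a consistent bootstrap.

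For Theorem \ref{thm:short}(ii), we may assume $\sqrt2-1\le r<1/2$, since Theorem \ref{thm:main}(i) covers smaller $r$. Choose $s>r$ and $\delta>0$ with $\tau<1-s(1+3\delta)$ and $1/2+3\delta<1/(1+2r)$. If $d\le n^{1/2+3\delta}$ for infinitely many $n$, we use the preceding construction along these sample sizes. Otherwise Lemma \ref{lem:C} applies, and we choose $n_k$ so large that $\P(\rho(\xi_{n_k}^*,\xi_{n_k})\ge1/2)\ge1/2$ at stage $k$. In either case, the bootstrap is not consistent for the limiting pair.
\end{proof}

\end{document}
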